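# Optimal Algorithm Configurators for Unimodal Multi-Parameter Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single algorithm parameter with $\phi$ values can be tuned in time polylogarithmic in $\phi$ if its landscape is unimodal. Experiments suggest that the slices of multi-parameter landscapes are often unimodal as well. We determine what this structure is worth for any fixed number $D$ of parameters. If all slices in one or two parameters are unimodal, then the best possible configurator needs $\Theta(\log^D\phi)$ evaluations. Our main result is the lower bound. It holds for all randomised black-box algorithms and shows that nested binary search is asymptotically optimal in every dimension. No mutation operator gives ParamRLS this performance: on the same class, every elitist perturbative configurator needs $\Omega(\phi^{1/3})$ comparisons, already for two parameters. Finally, the assumption on pairs of parameters is essential. If only the whole landscape and its single-parameter slices are unimodal, then every configurator needs polynomial time for $D\ge3$, and for $D\ge4$ the complexity is $\phi^{(D-1)/2}$ up to logarithmic factors.

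## 1 Introduction

Algorithm configurators such as ParamILS [12] search for parameter values under which a target algorithm performs well. Evaluating a configuration means running the target algorithm, often many times. The central theoretical question is therefore how few evaluations suffice on the kind of landscape that arises in practice.

Hall, Oliveto and Sudholt analysed the configurators ParamRLS and ParamILS on benchmark scenarios with one parameter [9]. They later showed that the default mutation operators need time linear in the number $\phi$ of parameter values. In contrast, ParamRLS with the harmonic operator of Dietzfelbinger et al. [4], called ParamHS, needs $O(\log^2\phi)$ comparisons on unimodal and approximately unimodal landscapes [10]. Their upper bound is for one parameter. They remark that the improvement carries over to several, report an experiment with two, and ask for an analysis of larger problem classes. As evidence that such classes may be tractable they cite Pushak and Hoos [14], who varied the parameters of leading solvers one at a time and mostly found unimodal or even convex responses.

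This leaves open whether benign slices permit fast tuning when parameters interact. The harmonic operator is efficient on multi-valued OneMax [5], but there the variables are independent. Unimodality of the whole landscape is too weak, since it leaves a complexity of $\Theta(\phi^{D/2})$ for $D\ge4$ parameters [1,15]. Demaine and Langerman [3] gave tight or nearly tight bounds for functions of two variables under several unimodality assumptions, including total unimodality. We are not aware of corresponding bounds for three or more variables.

In this paper we settle the question for every fixed $D$. Call a landscape *pairwise unimodal* if all its slices in one or two parameters are unimodal. We prove that the black-box complexity of this class is
$$\Theta(\log^D\phi).$$
Hence polylogarithmic tuning is possible, but each further parameter costs a full logarithmic factor, however the configurator uses populations, surrogate models or randomness.

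The upper bound comes from nested binary search, whose optimality should not be taken for granted. The same method finds Tarski fixed points. There it is optimal in two dimensions [6] but not in three [7], and the recent lower bound of Chen et al. [2] has an exponent that is only logarithmic in the dimension. Our proof builds on the idea, used in [6], of hiding one binary search along a random curve that must be located by another. To gain a logarithmic factor from every dimension, we nest $D$ random valleys of decreasing dimension, each perturbed on its own length scale. The main difficulty is to keep all slices of the discrete landscape unimodal at once. We do so by orienting the valleys along a Vandermonde system and by discretising through minima over unit cells.

Two further results show that neither the search strategy nor the assumption is arbitrary. First, no configurator that compares mutants with a single incumbent and never accepts a worsening is polylogarithmic on this class, even for $D=2$. Extending the guarantee of [10] to several parameters thus requires more than unimodality. Second, if two-parameter slices are unconstrained, then convexity of all single-parameter slices removes essentially just one dimension from the problem.

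## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $e_i$ for the $i$-th unit vector. Logarithms are binary. Distances, balls and Lipschitz constants refer to the maximum norm $\|\cdot\|$. Asymptotic notation refers to $\phi\to\infty$ with $D$ fixed.

*Parameter Landscapes.* A landscape is a function $f:[\phi]^D\to\mathbb R$ to be minimised. Two configurations are *neighbours* if they differ by $\pm e_i$ for some $i$. A *box* is a product of integer intervals. A *$k$-slice* is a box in which $k$ parameters have their full range and the others are fixed. A *local minimum* of a box $B$ is a configuration in $B$ with no strictly better neighbour in $B$. We call $f$ *unimodal on $B$* if $B$ has exactly one local minimum. On a 1-slice, this means that $f$ strictly decreases up to its minimum and strictly increases afterwards.

**Definition 1.** A landscape is

- *slicewise unimodal* if it is unimodal on $[\phi]^D$ and on all 1-slices;
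- *pairwise unimodal* if it is unimodal on all 1-slices and all 2-slices;
- *totally unimodal* if it is unimodal on all boxes.

Lemma 5 shows that the last two notions coincide.

*Configurators.* A *black-box configurator* is any randomised algorithm that adaptively evaluates configurations $x$ and learns the exact values $f(x)$. Its time is the number of evaluations until the optimum is first evaluated.

An *elitist perturbative configurator* starts from an arbitrary incumbent. In each iteration it samples a configuration, learns only whether it is better than, equal to or worse than the incumbent, and may make it the new incumbent unless it is worse. The sampling distribution may depend on the entire history, and any number of parameters may be changed at once. This covers ParamRLS with every static or self-adjusting mutation operator, and in particular ParamHS.

*Convex Slices.* All our lower bounds use finite families of landscapes with unimodal 1-slices. In such a family, replace the $k$-th smallest value that occurs by $2^k$. This fixed relabelling preserves the order and the information available to an algorithm. Every interior point of a 1-slice has a worse neighbour in that slice, whose value is now at least twice its own. Hence **all lower bounds below also hold when every 1-slice is required to be strictly convex**.

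*The Nested Bisection Configurator.* Algorithm 1 is a version of the folklore nested binary search.

**Algorithm 1.** $\mathrm{Bisect}(B)$ for a box $B$.

1. If $B$ contains only one configuration, return it.
2. Choose a parameter $i$ whose range $\{l,\dots,h\}$ in $B$ has $l<h$, and let $m=\lfloor(l+h)/2\rfloor$.
3. Let $p=\mathrm{Bisect}(B\cap\{x_i=m\})$.
4. If $f(p+e_i)<f(p)$, return $\mathrm{Bisect}(B\cap\{x_i>m\})$. Otherwise return $\mathrm{Bisect}(B\cap\{x_i\le m\})$.

## 3 General Lower Bounds for Pairwise Unimodal Landscapes

Our main result applies to all configurators.

**Theorem 1.** *Let $D\ge1$ and $\log\phi\ge256D^2\log(D+1)$. For every black-box configurator there is a totally unimodal landscape on $[\phi]^D$ on which the probability of finding the optimum within*
$$\left\lfloor\frac{\log\phi}{2D}\right\rfloor^D$$
*evaluations is at most $\phi^{-1/(10D)}$.*

In particular, no configurator has an expected time of the form $c(D)\cdot(\log\phi)^{o(D)}$, whatever the function $c$. Elitist perturbative configurators are much slower than this bound requires.

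**Theorem 2.** *Let $D\ge2$. For every elitist perturbative configurator there is a totally unimodal landscape on $[\phi]^D$ on which it needs $\Omega(\phi^{1/3})$ comparisons in expectation to sample the optimum.*

Both proofs use the same construction.

### 3.1 Nested Valleys

Let $\Lambda=(D+1)^D$ and $\varepsilon=1/(4\Lambda^2)$. For $j\in[D]$ define the linear form
$$L_j(y)=\sum_{i=1}^D i^{\,j-1}y_i .$$
Let $\eta_1,\dots,\eta_D:\mathbb R^D\to[0,\varepsilon\phi]$ be $\varepsilon$-Lipschitz functions and let $\xi\in[\phi/3,2\phi/3]^D$. Put
$$g_j(y)=L_j(y-\xi)-\eta_j(y),\qquad V_j=\{y\in\mathbb R^D: g_1(y)=\dots=g_j(y)=0\}.$$
We call $\mathbb R^D=V_0\supseteq V_1\supseteq\dots\supseteq V_D$ the *valleys*. Since $|L_j(u)|\le D^D\|u\|$, each $g_j$ is $\Lambda$-Lipschitz.

For $J\subsetneq[D]$ with $|J|=j$, let $q_J(t)=\prod_{l\in J}(t-l)=t^j+\sum_{r=1}^jc_rt^{r-1}$. Then $1+\sum_r|c_r|\le\Lambda$, and $1\le|q_J(i)|\le\Lambda$ for $i\in[D]\setminus J$. As $q_J$ vanishes on $J$, every $u\in\mathbb R^D$ satisfies
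$$\sum_{i\notin J}q_J(i)u_i=L_{j+1}(u)+\sum_{r=1}^jc_rL_r(u).\tag{1}$$
Now let $J\subseteq[D]$ be any set of size $j$. Applying (1) to $J\setminus\{l\}$ bounds $|u_l|$ for each $l\in J$, and gives
$$\|u\|\le\Lambda\Big(\max_{r\le j}|L_r(u)|+\sum_{i\notin J}|u_i|\Big),\tag{2}$$
where an empty maximum is $0$.

The first lemma says that any $D-j$ coordinates parametrise $V_j$, and that $g_{j+1}$ and $L_{j+1}$ are monotone in each of them, in a direction that does not depend on the perturbations. This use of stable sign patterns is in the spirit of Gale and Nikaido [8].

**Lemma 1.** *Let $J\subseteq[D]$ and $j=|J|$.*

*(a) Every choice of the coordinates outside $J$ extends to exactly one point of $V_j$.*

*(b) Let $j<D$ and let $y,y'\in V_j$ be distinct. Write $u=y'-y$ and $U=\sum_{i\notin J}|u_i|$. Then $\|u\|\le2\Lambda U$. If, moreover, $s\in\{-1,1\}$ satisfies $s\,q_J(i)u_i\ge0$ for all $i\notin J$, then*
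$$sL_{j+1}(y')>sL_{j+1}(y)\quad\text{and}\quad sg_{j+1}(y')>sg_{j+1}(y).$$

*Proof.* (a) Consider the linear map $A:u\mapsto(L_r(u))_{r\le j}$ on vectors supported on $J$. By (2), it has an inverse of norm at most $\Lambda$. With the coordinates outside $J$ fixed, the condition $y\in V_j$ reads $y_J=A^{-1}\big(c+(\eta_r(y))_{r\le j}\big)$ for a constant vector $c$. The right-hand side is a contraction in $y_J$ because $\Lambda\varepsilon<1$. So there is exactly one solution.

(b) For $r\le j$ we have $|L_r(u)|=|\eta_r(y')-\eta_r(y)|\le\varepsilon\|u\|$. Since $\Lambda\varepsilon\le1/2$, inequality (2) yields $\|u\|\le2\Lambda U$. In particular, $U>0$. By (1), both $L_{j+1}(u)$ and $g_{j+1}(y')-g_{j+1}(y)$ differ from $\sum_{i\notin J}q_J(i)u_i$ by at most
$$\Big(1+\sum_r|c_r|\Big)\varepsilon\|u\|\le2\Lambda^2\varepsilon U=U/2.$$
The sign condition gives $s\sum_{i\notin J}q_J(i)u_i\ge U$, and the claim follows. ∎

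By part (a), $V_D$ consists of one point $y^*$. By (2), $\|y^*-\xi\|\le\Lambda\varepsilon\phi\le\phi/8$, so $y^*\in[0,\phi]^D$.

Call $\xi$ *generic* if, for each $j$, every point of $V_j$ has at least $j$ non-integer coordinates. For given $\eta_1,\dots,\eta_D$, almost every $\xi$ is generic. Indeed, the points with fewer than $j$ non-integer coordinates form a countable union of $(j-1)$-dimensional affine subspaces. Their image under the Lipschitz map $(L_r-\eta_r)_{r\le j}$ is a null set in $\mathbb R^j$. The vector $(L_r(\xi))_{r\le j}$ is a surjective linear function of $\xi$, so it avoids this null set for almost every $\xi$. From now on $\xi$ is generic.

Let $M=3\Lambda\phi$. Define $F(y^*)=-DM$ and
$$F(y)=-jM+\operatorname{sgn}\big(g_{j+1}(y)\big)\cdot L_{j+1}(y)\qquad\text{for }y\in V_j\setminus V_{j+1}.$$
Within $[0,\phi]^D$, every point of $V_j$ has a smaller value of $F$ than every point outside $V_j$. The *cell* of a configuration $x$ is $C_x=\prod_i[x_i-1,x_i]$. Its *depth* is the largest $j$ such that $C_x$ meets $V_j$. Our landscape is
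$$f(x)=\min_{y\in C_x}F(y).$$
The minimum exists: if $x$ has depth $j$, then $F$ is continuous on the compact set $C_x\cap V_j$ and larger on the rest of $C_x$. Two properties are immediate.

- **(P1)** A configuration of greater depth is strictly better. The optimum has depth $D$.
- **(P2)** The value $f(x)$ is determined by the functions $\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_D$ restricted to $C_x$. If $x$ has depth less than $j$, the first $j$ of these functions suffice.

**Lemma 2.** *The landscape $f$ is totally unimodal.*

*Proof.* Let $x$ be a local minimum of a box $B$. We show that $x$ is strictly better than all other members of $B$. If $x$ has depth $D$, this follows from (P1), since by genericity $y^*$ lies in only one cell.

Suppose that $x$ has depth $j<D$. Let $y\in C_x\cap V_j$ satisfy $F(y)=f(x)$, and let $s=\operatorname{sgn}g_{j+1}(y)\ne0$. Choose a set $J$ of $j$ indices at which $y$ is not an integer. For $i\notin J$ let $\sigma_i=\operatorname{sgn}(s\,q_J(i))$.

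Fix $i\notin J$. For $t>0$, let $y^t$ be the point of $V_j$ that agrees with $y-t\sigma_ie_i$ outside $J$. By Lemma 1(b), $\|y^t-y\|\le2\Lambda t$ and $sL_{j+1}(y^t)<sL_{j+1}(y)$. For all small $t$, the sign of $g_{j+1}(y^t)$ is $s$. Thus $F(y^t)<F(y)$, and hence $y^t\notin C_x$.

For small $t$, each coordinate $l\in J$ of $y^t$ remains in $(x_l-1,x_l)$. So it is coordinate $i$ that leaves the cell. This means that $y_i$ is the endpoint of $[x_i-1,x_i]$ in direction $-\sigma_i$, and that $y^t$ lies in the cell of $x-\sigma_ie_i$. If $x-\sigma_ie_i$ belonged to $B$, it would be a better neighbour of $x$. Therefore it does not belong to $B$.

Let $\bar B$ be the union of the cells of $B$. We have shown that, for every $i\notin J$, the number $y_i$ is the endpoint in direction $-\sigma_i$ of the $i$-th side of $\bar B$. Since the coordinates of $y$ in $J$ are not integers, $C_x$ is the only cell of $B$ containing $y$. Furthermore, every $y'\in\bar B$ satisfies $\sigma_i(y'_i-y_i)\ge0$ for all $i\notin J$.

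Now take $y'\in\bar B\setminus\{y\}$. If $y'\notin V_j$, then $F(y')>F(y)$. If $y'\in V_j$, Lemma 1(b) gives $sg_{j+1}(y')>sg_{j+1}(y)>0$ and $sL_{j+1}(y')>sL_{j+1}(y)$, so again $F(y')>F(y)$. Hence $f(x')>f(x)$ for all $x'\in B\setminus\{x\}$. ∎

*Random Perturbations.* Let $\lambda_1,\dots,\lambda_D\in[1,\phi]$ be length scales, and let $\delta=\varepsilon/2^{D+1}$. The *nodes* of $\eta_j$ are the points of $\lambda_j\mathbb Z^D\cap[0,2\phi]^D$. Each node $v$ receives a *weight* $\omega_{j,v}$, uniform on $\{1/\phi,2/\phi,\dots,1\}$, and all weights are independent. Set
$$\eta_j(y)=\delta\sum_v\omega_{j,v}\max\{0,\ \lambda_j-\|y-v\|\}.$$
At most $2^D$ summands are non-zero at any point. So $\eta_j$ is $\varepsilon$-Lipschitz and takes values in $[0,\varepsilon\phi]$. There are finitely many outcomes, and we fix one $\xi$ that is generic for all of them. By Lemma 2, we obtain a distribution on a finite family of totally unimodal landscapes.

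For a configuration $z$, choose a nearest node of $\eta_j$. It is within distance $\lambda_j/2$ of $z$, so its weight enters $\eta_j(z)$ with a coefficient of at least $\delta\lambda_j/2$. Conditional on all other weights, we therefore have for every $w\ge1$
$$\Pr\big(|g_j(z)|\le w\big)\le\frac{4w}{\delta\lambda_j}+\frac1\phi\le\frac{5w}{\delta\lambda_j}.\tag{3}$$

By averaging, it suffices to prove Theorems 1 and 2 for deterministic configurators on such a random landscape.

### 3.2 Arbitrary Configurators

The idea is that locating $V_j$ in one new region requires locating $V_{j-1}$ in $\Omega(\log\phi)$ new regions. Let
$$K=\phi^{1/D},\quad \kappa=\log K,\quad \lambda_j=K^j,\quad b=\lfloor\kappa/2\rfloor,\quad T=b^D,\quad \rho_j=3TK^j .$$
The hypothesis of Theorem 1 implies
$$240D\Lambda^3\kappa^D\le K^{1/10}.\tag{4}$$
To see this, write $\mu=D\log(D+1)\ge1$ and $\kappa=t\mu$ with $t\ge256$. Since $\log\mu\le2\log(D+1)$, the logarithm of the left-hand side is at most
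$$8+\log D+3\mu+D\log t+2\mu\le(14+\log t)\mu\le t\mu/10.$$
By (4) we have $6T\le K$, and so $\rho_{j-1}\le\lambda_j/2$ for all $j\in[D]$.

Consider any sequence of at most $T$ evaluated configurations, which we call *queries*. Repetitions count as separate queries. We define subsequences $S_0\supseteq S_1\supseteq\dots\supseteq S_D$, where $S_0$ consists of all queries. For $j\ge1$, give each $z\in S_{j-1}$ the *$j$-label*
$$+\ \text{ if }g_j(z)>\Lambda\rho_{j-1},\qquad -\ \text{ if }g_j(z)<-\Lambda\rho_{j-1},\qquad 0\ \text{ otherwise.}$$
If the label is $+$ or $-$, then $g_j$ has that sign on the whole ball of radius $\rho_{j-1}$ around $z$. Members of $S_{j-1}$ with $j$-label $0$ are *$j$-hits*. Let $S_j$ consist of the $j$-hits whose distance from every earlier $j$-hit exceeds $2\lambda_j$. Whether a query belongs to $S_j$ depends only on $\eta_1,\dots,\eta_j$ and on the queries up to and including it.

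**Lemma 3.** *For every query $x$ of depth at least $j$, there is a query $z\in S_j$, made no later than $x$, such that $C_x$ lies in the ball of radius $\rho_j$ around $z$.*

*Proof.* For $j=0$ take $z=x$. For $j\ge1$, induction gives $z'\in S_{j-1}$, no later than $x$, whose ball of radius $\rho_{j-1}$ contains $C_x$. As $g_j$ has a zero in $C_x$, the query $z'$ is a $j$-hit. Every $j$-hit outside $S_j$ is within distance $2\lambda_j$ of an earlier $j$-hit. Going back in this way at most $T$ times, we reach some $z\in S_j$ with $\|z-z'\|\le2T\lambda_j$. Finally, $\rho_{j-1}+2T\lambda_j\le\rho_j$. ∎

We now apply these definitions to the first $T$ queries of a deterministic configurator. Let $p=15\Lambda T/(\delta K)$. This is the bound in (3) for $w=\Lambda\rho_{j-1}$, and it does not depend on $j$.

**Lemma 4.** *For all $j\in[D]$ and $m,n\ge1$, the probability that at least $m$ of the first $n$ members of $S_{j-1}$ belong to $S_j$ is at most $3^np^m$. (If $|S_{j-1}|<n$, all its members are considered.)*

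*Proof.* Fix $\eta_r$ for all $r\ne j$. For each word $a\in\{+,-,0\}^n$ we define a *guided run* of the configurator, in which the labels are read from $a$ and the weights of $\eta_j$ are exposed gradually. Each query $x$ is processed in two steps.

1. Determine whether $x\in S_{j-1}$, which does not involve $\eta_j$. If $x$ is the $k$-th member of $S_{j-1}$, declare its label to be $a_k$. If $a_k=0$, expose the weights of $\eta_j$ at all nodes within distance $\lambda_j+\rho_{j-1}$ of $x$, *test* whether $|g_j(x)|\le\Lambda\rho_{j-1}$, and abort if the test fails. If $k=n$, stop.

2. If $C_x$ misses $V_{j-1}$, return $f(x)$, which by (P2) does not depend on $\eta_j$. Otherwise, take the earliest $z\in S_{j-1}$ whose ball of radius $\rho_{j-1}$ contains $C_x$. By Lemma 3 it exists and already has a declared label. If that label is $0$, the exposed weights determine $g_j$ on $C_x$, and we return $f(x)$. If it is $+$ or $-$, we return the value that results in (P2) when $g_j$ has this sign throughout $C_x$.

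The run also stops after $T$ queries, or if no landscape in the family is consistent with the answers.

The course of a guided run depends only on $a$ and the exposed weights. Conditional on its history, the unexposed weights are thus independent and uniform. Call a query with declared label $0$ *fresh* if it is at distance more than $2\lambda_j$ from all earlier queries with declared label $0$. The nearest node of a fresh query is at distance more than $3\lambda_j/2\ge\lambda_j+\rho_{j-1}$ from all those queries. So its weight has not been exposed before. By (3), a fresh query passes its test with conditional probability at most $p$. Hence, for fixed $a$, the probability that $m$ fresh queries pass their tests is at most $p^m$.

Suppose that the event of the lemma occurs. Let $a$ list the true $j$-labels of the first $n$ members of $S_{j-1}$, padded arbitrarily if there are fewer. The run guided by $a$ returns only true values and never aborts, so it follows the true run. Its fresh queries are the members of $S_j$ that it encounters, and at least $m$ of them pass their tests. A union bound over the $3^n$ words completes the proof. ∎

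*Proof of Theorem 1.* Let $\theta=3^bp$. We have $1/\delta=2^{D+3}\Lambda^2$, $2^DT\le\kappa^D$ and $3^b\le K^{4/5}$. Together with (4), this gives
$$2D\theta\le240D\Lambda^3\kappa^DK^{-1/5}\le K^{-1/10}.$$
In particular, $\theta\le1/2$. Let $E$ be the event that, for some $j\in[D]$ and some $m\ge1$, at least $m$ of the first $bm$ members of $S_{j-1}$ belong to $S_j$. By Lemma 4,
$$\Pr(E)\le D\sum_{m\ge1}\theta^m\le2D\theta\le\phi^{-1/(10D)}.$$

Suppose that $E$ does not occur and that the optimum is among the first $T$ queries. By (P1) and Lemma 3, $S_D$ is non-empty, and hence so is every $S_j$. Taking $m=|S_j|$ in the definition of $E$ shows that $|S_{j-1}|>b\,|S_j|$ for each $j\in[D]$. Thus $|S_0|>b^D=T$, a contradiction. ∎

### 3.3 Elitist Perturbative Configurators

Once its incumbent has entered $V_1$, an elitist configurator no longer learns on which side of that valley a rejected sample lies. It can then only follow the valley in short steps.

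*Proof of Theorem 2.* Use the scales $\lambda_1=\lambda=\phi^{1/3}$ and $\lambda_2=\dots=\lambda_D=\phi$, with $\phi$ so large that $\lambda\ge2$. Consider the first $T=\lfloor c\lambda\rfloor$ samples, including the initial incumbent, where $c>0$ is a small constant depending on $D$.

Call a sample *early* if it is the initial one or is drawn while the incumbent has depth $0$. By (P1) and (P2), the sequence of early samples depends only on $\eta_1$. Call a sample *marked* if it is early or lies within distance $2\lambda$ of a previous marked sample.

Fix $\eta_2,\dots,\eta_D$. Consider a modified run in which every unmarked sample is declared worse than the incumbent without being evaluated. This run can be generated by exposing only the weights of $\eta_1$ at nodes within distance $\lambda+1$ of marked samples. When an unmarked sample $x$ is drawn, its nearest node is at distance more than $3\lambda/2\ge\lambda+1$ from all previous marked samples, so its weight is unexposed. Positive depth requires $|g_1(x)|\le\Lambda$, which by (3) has conditional probability $O(1/\lambda)$.

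Except with probability $O(T/\lambda)$, all unmarked samples therefore have depth $0$. They are then truly worse than the incumbent, which has positive depth when they are drawn. So the modified run equals the true run.

In that case, the optimum can only be sampled as a marked sample. It then lies within distance $2\lambda T$ of an early sample $z$. Since its cell meets $V_2$, we get $|g_2(z)|\le\Lambda(2\lambda T+1)$. There are at most $T$ early samples, and they are independent of $\eta_2$. By (3), the probability that one of them satisfies this inequality is $O(T^2\lambda/\phi)$.

The probability of success within $T$ samples is thus $O(c+c^2)$, which is at most $1/2$ for small enough $c$. ∎

## 4 Performance of the Nested Bisection Configurator

Algorithm 1 avoids the weakness exploited in Theorem 2, because it optimises each new slice from scratch, however poor its first samples are. Its performance matches Theorem 1.

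**Theorem 3.** *On every pairwise unimodal landscape, $\mathrm{Bisect}([\phi]^D)$ returns the optimum after fewer than $(\lceil\log\phi\rceil+1)^D$ comparisons.*

**Corollary 1.** *Fix $1\le k\le D$.*

*(a) The best worst-case expected time of a black-box configurator on pairwise unimodal landscapes is $\Theta(\log^D\phi)$.*

*(b) Suppose in addition that $f$ is a sum of functions of disjoint groups of at most $k$ parameters. Then the best worst-case expected time is $\Theta(\log^k\phi)$. The upper bound requires no knowledge of $k$ or of the groups.*

We first show that a condition on pairs of parameters controls all boxes. For binary parameters, results of this kind are classical (see Hammer et al. [11]). The second half of our proof is Newman's confluence argument [13].

**Lemma 5.** *Every pairwise unimodal landscape is totally unimodal.*

*Proof.* Since 1-slices are unimodal, neighbours have different values. Call a unit square *bad* if two opposite corners are both better than both remaining corners. We claim that there are no bad squares.

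Suppose otherwise. Choose coordinates in the 2-slice of a bad square so that $(0,0)$ and $(1,1)$ are the better corners. Unimodality of 1-slices gives, for all $t\ge1$,
$$f(t,0)\ge f(1,0)>f(1,1)\quad\text{and}\quad f(0,t)\ge f(0,1)>f(1,1).$$
So a descending path from $(1,1)$ within the 2-slice cannot leave the quadrant where both coordinates are at least $1$. Symmetrically, a descending path from $(0,0)$ cannot leave the quadrant where both are at most $0$. The 2-slice thus has two local minima, a contradiction.

Now fix a box $B$. We show by induction on $f(x)$ that all maximal descending paths in $B$ from $x$ end at the same configuration $\tau(x)$. It suffices to show that $\tau(u)=\tau(w)$ for any two distinct better neighbours $u,w\in B$ of $x$.

Since 1-slices are unimodal, $u$ and $w$ differ from $x$ in different parameters. So $v=u+w-x\in B$ completes a unit square. This square is not bad, so $v$ is better than one of $u$ and $w$, say $u$. All of $u,v,w$ are then better than $x$. The induction hypothesis, applied to the neighbouring pairs $u,v$ and $v,w$, gives $\tau(u)=\tau(v)=\tau(w)$.

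It follows that $\tau$ agrees on any two neighbours in $B$, and hence is constant on $B$. Every local minimum $x$ satisfies $\tau(x)=x$, so there is only one. ∎

*Proof of Theorem 3.* By Lemma 5, every local minimum of a box is its unique optimum. We prove correctness by induction on $|B|$. The configuration $p$ in step 3 is the optimum of $B\cap\{x_i=m\}$.

If $p+e_i$ is worse than $p$, then $p$ is a local minimum of $B\cap\{x_i\ge m\}$, and hence its optimum. So the optimum of $B$ has $x_i\le m$. If $p+e_i$ is better than $p$, then $p-e_i$, if it exists, is worse. So $p$ is the optimum of $B\cap\{x_i\le m\}$, and the optimum of $B$ has $x_i>m$. In both cases step 4 keeps the correct half.

For the running time, let $\ell_r$ be the logarithm, rounded up, of the number of values of parameter $r$ in $B$. We claim that at most $\prod_r(\ell_r+1)-1$ comparisons are made. This is clear for a single configuration. Otherwise let $P=\prod_{r\ne i}(\ell_r+1)$. Halving reduces $\ell_i$ by at least one, so by induction steps 3 and 4 use at most
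$$(P-1)+1+(\ell_iP-1)=(\ell_i+1)P-1$$
comparisons. ∎

*Proof of Corollary 1.* Part (a) follows from Theorems 1 and 3, since a comparison takes at most two evaluations.

For the lower bound in (b), add $\sum_{i>k}x_i$ to the landscapes of Theorem 1 on the first $k$ parameters. The sum is still totally unimodal.

For the upper bound, start anywhere and proceed in rounds $r=1,2,\dots,D$. In round $r$, go through all sets of $r$ parameters. For each set, run Algorithm 1 on the corresponding slice through the current configuration and move to the result. Each such step minimises every summand of $f$ over its free parameters. Hence a group becomes optimal when all its parameters are free, and it stays optimal afterwards. The optimum is reached by the end of round $k$, after $O(\log^k\phi)$ comparisons. ∎

The bound on the number of comparisons in Theorem 3 holds on every landscape. Algorithm 1 can therefore be run before any other configurator at an additive polylogarithmic cost, even if the assumption fails.

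## 5 Analysis of Slicewise Unimodal Landscapes

The measurements in [14] concern 1-slices. For $D\le2$, slicewise and pairwise unimodality are the same property. From three parameters onwards, they have very different consequences.

**Theorem 4.** *Let $D\ge3$. On slicewise unimodal landscapes, every black-box configurator has worst-case expected time*
$$\Omega(\phi^{2/3})\ \text{ if }D=3,\qquad\Omega\big(\phi^{3/2}/\sqrt{\log\phi}\big)\ \text{ if }D=4,\qquad\Omega\big(\phi^{(D-1)/2}\big)\ \text{ if }D\ge5.$$
*There is a configurator with expected time $O(\phi^{(D-1)/2}\log\phi)$ on all such landscapes.*

We use the following result of Zhang [15, Theorem 3]. Any randomised algorithm that finds a local minimum of a function $h:[n]^m\to\mathbb N$ with bounded error needs $\Omega(n^{2/3})$ evaluations for $m=2$, $\Omega(n^{3/2}/\sqrt{\log n})$ for $m=3$, and $\Omega(n^{m/2})$ for fixed $m\ge4$. These bounds are proved there for finite families of path functions, each with a unique local minimum. By Markov's inequality, they also apply to the expected time until that minimum is evaluated.

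*Proof.* For the lower bound, we embed Zhang's functions in a thin diagonal valley. Let $m=D-1$ and $n=\lfloor\phi/D\rfloor$, and write $|x|=x_1+\dots+x_m$. Replace each $h$ in the family by $2h(x)+(|x|\bmod2)$. This keeps the unique local minimum and gives neighbours different values. Let $W$ exceed $2h(x)+1$ for all $h$ and $x$. Let $t(x)=1$ if some $x+e_i\in[n]^m$ is better than $x$ under $h$, and let $t(x)=0$ otherwise.

For $(x,z)\in[n]^m\times[\phi]$, put $r=z-|x|$ and
$$f(x,z)=\begin{cases}2h(x)+|r-t(x)|&\text{if }r\in\{0,1\},\\ W+\min\{|r|,|r-1|\}&\text{otherwise.}\end{cases}$$
Along a 1-slice, $r$ changes monotonically in steps of one. The slice therefore contains at most two points of the valley $r\in\{0,1\}$. If there are two, they are neighbours with different values. Since $f$ strictly increases away from the valley, all 1-slices are unimodal.

Next we identify the local minima. Both $|x|$ and $|x|+1$ lie in $[\phi]$, so every point with $r\ne t(x)$ can be improved by changing $z$ by one. If $r=t(x)=1$, some $(x+e_i,z)$ is a better point of the valley. If $r=t(x)=0$ and $x$ is not the minimum $x^*$ of $h$, some $(x-e_i,z)$ is a better point of the valley. Thus $(x^*,|x^*|)$ is the only local minimum.

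Extend $f$ to $[\phi]^D$ by $f(x,z)=f(\hat x,z)+|x|-|\hat x|$, where $\hat x_i=\min\{x_i,n\}$. This keeps all 1-slices unimodal and adds no local minimum. One evaluation of $f$ can be simulated by at most $D$ evaluations of $h$, and evaluating the optimum of $f$ involves evaluating $h(x^*)$. Zhang's bounds now give the claim.

For the upper bound, let $f$ be slicewise unimodal and define $\bar f(x)=\min_zf(x,z)$ on $[\phi]^m$. Binary search computes $\bar f(x)$ and the minimising $z$ with $O(\log\phi)$ evaluations. If $x$ is a local minimum of $\bar f$, then $f(x',z)\ge\bar f(x')\ge f(x,z)$ for all neighbours $x'$ of $x$. So $(x,z)$ is a local minimum of $f$, and hence the optimum.

Following Aldous [1], evaluate $\bar f$ at $N=\lceil\phi^{m/2}\rceil$ independent uniform points and descend from the best one. The expected number of points strictly better than all samples is at most $\phi^m/(N+1)$, and each step of the descent takes at most $2m$ evaluations of $\bar f$. In total, $O(\phi^{m/2})$ evaluations of $\bar f$ are made in expectation. ∎

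## 6 Conclusions

We have determined the optimal tuning time on pairwise unimodal landscapes. It is $\Theta(\log^D\phi)$ for every fixed number $D$ of parameters, and nested bisection attains it. No mutation operator makes an elitist perturbative configurator polylogarithmic on this class. Convex single-parameter slices do not permit polylogarithmic tuning beyond two parameters, even if the landscape has only one local optimum. For empirical landscape analysis, this singles out two-parameter slices as the ones to examine: by Lemma 5, once they and the single-parameter slices are unimodal, all larger slices are too.

Our results are worst-case bounds for exact evaluations, and the explicit threshold on $\phi$ in Theorem 1 is far above practical ranges. The constants in Theorems 1 and 3 differ by a factor of about $(2D)^D$. We do not claim that Theorem 2, or the case $D=3$ of Theorem 4, is tight. Future theoretical work could address these gaps and extend Corollary 1(b) to overlapping groups of parameters. Empirical work could test how often real configuration landscapes are close to pairwise unimodal.
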